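\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array,cite}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newcommand{\1}{\mathsf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Uset}{\mathcal{U}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}^N_\epsilon}
\newcommand{\Qt}{\widetilde{\mathcal{Q}}^N_\epsilon}
\DeclareMathOperator{\sat}{sat}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Direct Proof of Conservative Safety Operator Approximation
for Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hashimoto et al.\ showed that, for a linear Markov decision process, a
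backward recursion built from lower confidence bounds returns, with
confidence $\eta$, only states that can be kept safe for $N$ steps with
probability at least $1-\epsilon$. Their proof compares the recursion with
the optimal value function and relies on the dynamic-programming theorem for
stochastic invariance. We prove the full statement without any exact value
function. Under the actions that the recursion itself selects, the confidence
bound is a one-step integral inequality, and substituting this inequality
into itself produces the integral that defines the safety probability. The
argument also names a safe policy that is computable from the data, and it
covers the lattice abstraction and the safe action maps. Finally, we verify
the confidence hypothesis of the theorem with an explicit radius, for
independent datasets and for consecutive blocks of a single run.
\end{abstract}

\section{Introduction}

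A reinforcement learning (RL) agent that acts on a physical system has to
respect safety constraints while it is still learning. One way to arrange this
is to place a shield between the agent and the system, which admits only those
actions that are likely to keep the state in a designated set.
\emph{Probabilistic controlled invariant sets} (PCIS) \cite{gao} are the sets
for which this is possible. When the dynamics are unknown, they have to be
inferred from observed transitions.

Hashimoto et al.\ \cite{source} address this problem for linear Markov
decision processes (MDPs) \cite{linear}. They run a backward recursion in
which each conditional expectation is replaced by a least-squares lower
confidence bound. Their main theorem \cite[Thm.~1]{source} states that the set
computed in this way lies, with confidence $\eta$, inside the exact set of
states that can be kept safe. Their certification and shielding procedures
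rest on this inclusion.

Membership in the exact set asks only for \emph{some} sufficiently safe
policy. The proof in \cite{source} obtains one from the theory of optimal
policies. However, the recursion has already selected an action at every state
and stage. We show that these actions suffice, and that their safety can be
read directly from the definition of the trajectory law.

\begin{table*}[t]
\centering
\caption{Routes to the conservative inclusion. Each also uses a union bound
and the choice of a policy.}
\label{tab:routes}
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}YYY@{}}
\toprule
Route & What else is constructed? & What has to be proved or cited?\\
\midrule
Original proof \cite{source}
& Optimal value functions
& Comparison by induction; dynamic-programming theorem, with attainment of
  the optimum \cite{gao,abate}\\
Pessimistic offline RL \cite{pevi,shi}
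& An additive reward encoding safety; value functions of the greedy policy
& Bellman equation of that policy; value-difference identity or comparison by
  induction\\
Barriers via martingales \cite{kushner}
& A stopped supermartingale
& Supermartingale property; maximal inequality\\
Barriers via dynamic programming \cite{laurenti,chen,mazouz}
& Closed-loop value functions
& Their identification with the safety probability; comparison by induction\\
\textbf{This note}
& \textbf{Nothing}
& \textbf{One inequality, substituted into itself}\\
\bottomrule
\end{tabularx}
\end{table*}

\textbf{Related work.}
Table~\ref{tab:routes} lists the only proof of the theorem that we know of,
together with three established arguments that could be adapted to prove it.
The dynamic-programming theorem used in \cite{source} is taken from Gao,
Johansson and Xie \cite{gao} and goes back to Abate et al.\ \cite{abate}.

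On the RL side, the recursion is a form of the pessimistic value iteration of
Jin, Yang and Wang \cite{pevi}. That a pessimistic estimate is a lower bound
on the value of its own greedy policy is a standard idea there
\cite{pevi,shi}, and our choice of policy is borrowed from that literature.
Lu and Yi \cite{lu} use related pessimistic certificates for
chance-constrained MDPs. On the control side, bounding a safety probability by
a function that satisfies a one-step inequality is the principle behind
stochastic barrier certificates. It goes back to Kushner \cite{kushner}, and
is derived by comparison with a dynamic program in
\cite{laurenti,chen,mazouz}.

Neither of these two ideas is ours, and the proof in \cite{source} is not
long. The simplification offered here is that the intermediate object in each
of these arguments can be dropped, along with the result that links it to the
safety probability. Specifically:
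\begin{itemize}
\item We prove \cite[Thm.~1]{source} from the definitions in two displayed
lines, with a stronger conclusion: one policy, computed from the data, is safe
from every accepted state.
\item We obtain the lattice guarantee and the guarantee for safe action maps
from the same two lines.
\item We check the confidence hypothesis, which \cite{source} assumes, by a
known mixture argument \cite{abbasi,flynn,kirschner}. This is not needed for
the theorem, but it shows that independence of the datasets can be replaced by
an ordering in time.
\end{itemize}

\smallskip\noindent
\textbf{Notation.}
The indicator of a set $\Omega$ is $\1_\Omega$, and
$\sat(a)=\min\{1,\max\{a,0\}\}$. We write $\|\cdot\|$ for the Euclidean norm,
$\|z\|_V^2=z^\top Vz$, and $\|\nu\|_{\mathrm{TV}}$ for the total variation of
a signed measure. Sets of states and policies are Borel. A statement holds
with probability at least $\eta$ if it holds on an event of probability at
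least $\eta$.

\section{Problem Setup}

Consider an MDP with Borel state space $\X\subseteq\mathbb{R}^n$, finite
action set $\Uset$, unknown transition kernel $\PP(\cdot\mid x,u)$, and safety
set $\X_S\subseteq\X$. We fix an ordering of $\Uset$ to break ties. For a
bounded measurable function $p$, put
\[
\PP p(x,u)=\int_\X p(x')\,\PP(dx'\mid x,u).
\]
The model and the definitions below are those of \cite{source}.

\begin{assumption}[Linear MDP]\label{as:linear}
The kernel has the form
$\PP(\cdot\mid x,u)=\sum_{i=1}^d\phi_i(x,u)\nu_i(\cdot)$, where the signed
measures $\nu_i$ are unknown and satisfy $\|\nu_i\|_{\mathrm{TV}}\le1$. The
feature map $\phi$ is known, $\|\phi(x,u)\|\le1$, and each $\phi_i(\cdot,u)$
is $L_\phi$-Lipschitz with respect to $\|\cdot\|_\infty$.
\end{assumption}

Fix a horizon $N\ge1$ and $\epsilon,\eta\in(0,1)$. A policy
$\Pi=(\mu_0,\dots,\mu_{N-1})$, with $\mu_j:\X\to\Uset$, generates the Markov
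chain with kernels $P_j(x,dx')=\PP(dx'\mid x,\mu_j(x))$. Let
$x_0\in\Omega\subseteq\X_S$. By the definition of the law of this chain, the
probability that $x_0,\dots,x_N$ all lie in $\Omega$ is the iterated integral
\begin{equation}\label{eq:law}
p^\Omega_\Pi(x_0)=\int_\Omega P_0(x_0,dx_1)\cdots
\int_\Omega P_{N-1}(x_{N-1},dx_N).
\end{equation}

\begin{definition}[Safety operator and PCIS]\label{def:Q}
For $\Omega\subseteq\X_S$, let
\[
\Q(\Omega)=\{x\in\Omega:\ p^\Omega_\Pi(x)\ge1-\epsilon
\text{ for some }\Pi\}.
\]
The set $\Omega$ is an \emph{$(N,\epsilon)$-PCIS} if $\Q(\Omega)=\Omega$.
\end{definition}

\begin{definition}[$\eta$-conservative approximation]
A data-dependent subset of $\Omega$ is an \emph{$\eta$-conservative
approximation} of $\Q(\Omega)$ if it is contained in $\Q(\Omega)$ with
probability at least $\eta$.
\end{definition}

\begin{problem}
Starting from \eqref{eq:law} and these definitions, show that the recursion of
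\cite{source} yields an $\eta$-conservative approximation of $\Q(\Omega)$.
\end{problem}

\section{Main Results}

\subsection{The $\eta$-conservative operator}

We first recall the recursion. Stage $j\in\{0,\dots,N-1\}$ has a dataset
$\mathcal{D}^{(j)}$ of $T_j$ transitions $(z_t,u_t,z'_t)$,
$t=0,\dots,T_j-1$, whose dependence on $j$ we suppress. With
$\varphi_t=\phi(z_t,u_t)$, let
\[
V_j=I_d+\sum_t\varphi_t\varphi_t^\top,\qquad
\sigma_j(x,u)=\|\phi(x,u)\|_{V_j^{-1}}.
\]
Given radii $\beta_j$, start from $\tilde p_N=\1_\Omega$ and, for
$j=N-1,\dots,0$, set
\begin{align}
\hat\theta_j&=V_j^{-1}\sum_t\varphi_t\,\tilde p_{j+1}(z'_t),
\label{eq:ridge}\\
\ell_j(x,u)&=\hat\theta_j^\top\phi(x,u)-\beta_j\sigma_j(x,u),
\label{eq:lcb}\\
\tilde p_j(x)&=\1_\Omega(x)\max_{u\in\Uset}\sat(\ell_j(x,u)).
\label{eq:rec}
\end{align}
The output is $\Qt(\Omega)=\{x\in\Omega:\tilde p_0(x)\ge1-\epsilon\}$, and the
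confidence event of stage $j$ is
\begin{equation}\label{eq:event}
\mathcal{E}_j=\{\ell_j\le\PP\tilde p_{j+1}\text{ on }\X\times\Uset\}.
\end{equation}

Let $\mu_j(x)$ be the first maximizer of $\ell_j(x,\cdot)$. This map is Borel,
because it is determined by finitely many comparisons of Borel functions. We
call $\widehat\Pi=(\mu_0,\dots,\mu_{N-1})$ the \emph{greedy policy}. The last
assertion of the following theorem is \cite[Thm.~1]{source}.

\begin{theorem}[Conservative operator]\label{th:main}
Let Assumption~\ref{as:linear} hold and fix $\Omega\subseteq\X_S$. Let
$\delta_0,\dots,\delta_{N-1}\in(0,1)$ have sum at most $1-\eta$, and suppose
that the radii are such that
\begin{equation}\label{eq:conf}
\Pr(\mathcal{E}_j\mid\tilde p_{j+1})\ge1-\delta_j,\qquad j=0,\dots,N-1.
\end{equation}
Then, with probability at least $\eta$, we have
$\tilde p_0\le p^\Omega_{\widehat\Pi}$ everywhere on $\Omega$. In particular,
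$\Qt(\Omega)$ is an $\eta$-conservative approximation of $\Q(\Omega)$.
\end{theorem}

\begin{proof}
Taking expectations in \eqref{eq:conf} and a union bound, all the events
$\mathcal{E}_j$ occur with probability at least $\eta$. Fix data for which
they do, and let $P_j$ be the kernels of $\widehat\Pi$. For $x\in\Omega$,
\begin{equation}\label{eq:step}
\tilde p_j(x)=\sat\bigl(\ell_j(x,\mu_j(x))\bigr)
\le\int_\Omega P_j(x,dx')\,\tilde p_{j+1}(x').
\end{equation}
Indeed, $\tilde p_{j+1}$ vanishes outside $\Omega$, so the integral equals
$\PP\tilde p_{j+1}(x,\mu_j(x))$, which is nonnegative and at least
$\ell_j(x,\mu_j(x))$. Substitute \eqref{eq:step} into itself for
$j=0,\dots,N-1$. Since $\tilde p_N=1$ on $\Omega$, every $x_0\in\Omega$
satisfies
\begin{equation}\label{eq:chain}
\tilde p_0(x_0)\le\int_\Omega P_0(x_0,dx_1)\cdots
\int_\Omega P_{N-1}(x_{N-1},dx_N).
\end{equation}
By \eqref{eq:law}, the right-hand side is $p^\Omega_{\widehat\Pi}(x_0)$. Hence
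$\tilde p_0(x_0)\ge1-\epsilon$ implies $x_0\in\Q(\Omega)$.
\end{proof}

\begin{remark}[What has been removed]
The proof in \cite{source} introduces the optimal values $p_j^\Omega$, proves
$\tilde p_j\le p_j^\Omega$ by induction, and uses the identity
$\Q(\Omega)=\{x\in\Omega:p_0^\Omega(x)\ge1-\epsilon\}$ from \cite{gao}. The
needed half of that identity is proved by choosing maximizing actions and
unrolling the recursion for $p_j^\Omega$. Thus the cited step alone already
contains an argument of the size of \eqref{eq:step}--\eqref{eq:chain}.
Applying it to $\tilde p_j$ makes the second recursion and the comparison
unnecessary. Our proof also uses neither the linear representation
\cite[Lem.~1]{source} nor the independence of the datasets assumed in
\cite{source}. It is valid for any kernel and any Borel functions $\ell_j$
satisfying \eqref{eq:conf}.
\end{remark}

\subsection{The lattice abstraction}

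Let $q$ be a Borel map from $\X_S$ to the lattice
$\X_S\cap\delta_x\mathbb{Z}^n$ with $\|x-q(x)\|_\infty\le\delta_x$. The lattice
recursion of \cite{source} defines functions $\bar p_j$ that vanish outside
$\Omega$. On $\Omega$ they are given by $\bar p_N(x)=\1_\Omega(q(x))$ and
\[
\bar p_j(x)=\1_\Omega(q(x))\max_{u\in\Uset}
\sat\bigl(\ell_j(q(x),u)-dL_\phi\delta_x\bigr).
\]
In this subsection, $\ell_j$ and $\mathcal{E}_j$ are defined by
\eqref{eq:ridge}, \eqref{eq:lcb} and \eqref{eq:event} with $\bar p_{j+1}$ in
place of $\tilde p_{j+1}$.\footnote{This is the event used in the proof of
\cite[Thm.~2]{source}. The event displayed in the statement of that theorem
also subtracts $dL_\phi\delta_x$, which would leave no margin for the
quantization error. We follow the proof.}

\begin{theorem}[Lattice operator]\label{th:lattice}
Let Assumption~\ref{as:linear} hold, and suppose that
$\Pr(\mathcal{E}_j\mid\bar p_{j+1})\ge1-\delta_j$ for all $j$, where
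$\sum_j\delta_j\le1-\eta$. Then $\{x\in\Omega:\bar p_0(x)\ge1-\epsilon\}$ is
an $\eta$-conservative approximation of $\Q(\Omega)$.
\end{theorem}

\begin{proof}
Since $|\int\bar p_{j+1}\,d\nu_i|\le1$ for each $i$, the function
$\PP\bar p_{j+1}(\cdot,u)$ is $dL_\phi$-Lipschitz. On $\mathcal{E}_j$ we
therefore have
\[
\ell_j(q(x),u)-dL_\phi\delta_x\le\PP\bar p_{j+1}(x,u),\qquad x\in\Omega.
\]
Taking $\mu_j(x)$ to be the first maximizer of $\ell_j(q(x),\cdot)$ gives
$\bar p_j(x)\le\int_\Omega P_j(x,dx')\,\bar p_{j+1}(x')$ on $\Omega$. As
$\bar p_N\le1$, substitution yields \eqref{eq:chain} for $\bar p_0$ on
$\bigcap_j\mathcal{E}_j$, an event of probability at least $\eta$.
\end{proof}

\subsection{Safe action maps}

Return to the recursion \eqref{eq:ridge}--\eqref{eq:rec}. For $x\in\Omega$,
the actions that \cite{source} admits at stage $j$ form the set
\[
\mu_j^S(x)=\{u\in\Uset:\ell_j(x,u)\ge1-\epsilon\}.
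\]
They are shown in \cite[Cor.~2]{source} to be safe when followed by an optimal
continuation, which depends on the unknown kernel. The greedy continuation
suggested in \cite[Rem.~1]{source} is already enough.

\begin{corollary}[Safe actions]\label{cor:actions}
On $\bigcap_k\mathcal{E}_k$, the following hold for every stage $j$ and every
$x\in\Omega$. If $\tilde p_j(x)\ge1-\epsilon$, then $\mu_j(x)\in\mu_j^S(x)$.
If an action $u\in\mu_j^S(x)$ is applied at $x_j=x$ and $\widehat\Pi$ is
followed afterwards, then $x_{j+1},\dots,x_N\in\Omega$ with probability at
least $1-\epsilon$.
\end{corollary}

\begin{proof}
The first claim holds because $\sat(a)\ge1-\epsilon>0$ implies
$a\ge1-\epsilon$. For the second, start from
\[
1-\epsilon\le\ell_j(x,u)\le\int_\Omega\PP(dx'\mid x,u)\,\tilde p_{j+1}(x')
\]
and substitute \eqref{eq:step} for the stages $j+1,\dots,N-1$.
\end{proof}

\section{Application to Shield Certification}

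To certify a shield, one needs radii that satisfy \eqref{eq:conf}. One must
also allow $\Omega$ to be a candidate computed from an earlier dataset
$\mathcal{D}^{\mathrm{grow}}$, with $\1_\Omega(x)$ jointly measurable in these
data and $x$. Both needs are met under the following sampling condition.

\begin{assumption}[Ordered sampling]\label{as:order}
For each $j$, the size $T_j$ is deterministic, and there is a filtration
$\F^{(j)}_0\subseteq\dots\subseteq\F^{(j)}_{T_j}$ such that:
\begin{enumerate}
\item $\mathcal{D}^{\mathrm{grow}}$ and
$\mathcal{D}^{(j+1)},\dots,\mathcal{D}^{(N-1)}$ are $\F^{(j)}_0$-measurable;
\item for each transition in $\mathcal{D}^{(j)}$, the pair $(z_t,u_t)$ is
$\F^{(j)}_t$-measurable, while $z'_t$ is $\F^{(j)}_{t+1}$-measurable and has
conditional law $\PP(\cdot\mid z_t,u_t)$ given $\F^{(j)}_t$.
\end{enumerate}
\end{assumption}

Datasets recorded from independent runs, as in \cite{source}, satisfy this
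assumption. So do consecutive blocks of a single run, assigned in the order
$\mathcal{D}^{\mathrm{grow}},\mathcal{D}^{(N-1)},\dots,\mathcal{D}^{(0)}$,
even when the actions depend on the whole past. In both cases, transitions
that leave $\X_S$ must be kept in the data.

The next lemma is the confidence ellipsoid of Abbasi-Yadkori, P\'al and
Szepesv\'ari \cite{abbasi}, in the sharper form of \cite{flynn,kirschner}. For
completeness it is proved in the Appendix.

\begin{lemma}[Explicit radius]\label{lem:radius}
Let Assumptions~\ref{as:linear} and~\ref{as:order} hold, and take
\begin{equation}\label{eq:beta}
\beta_j=\sqrt{d+\tfrac14\log\det V_j+\tfrac12\log(1/\delta_j)}.
\end{equation}
Then $\Pr(\mathcal{E}_j\mid\F^{(j)}_0)\ge1-\delta_j$ for both recursions. In
particular, the confidence hypotheses of Theorems~\ref{th:main}
and~\ref{th:lattice} hold.
\end{lemma}

\begin{corollary}[Certification of a PCIS]\label{cor:cert}
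In the setting of Lemma~\ref{lem:radius}, let $\sum_j\delta_j\le1-\eta$. With
probability at least $\eta$, the following implication holds: if
$\Omega\subseteq\Qt(\Omega)$, then $\Omega$ is an $(N,\epsilon)$-PCIS and
$p^\Omega_{\widehat\Pi}\ge1-\epsilon$ on $\Omega$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:radius} and a union bound, $\bigcap_j\mathcal{E}_j$ has
probability at least $\eta$. Inequality \eqref{eq:chain} was derived for each
realization of the data in this event, so it also holds for a data-dependent
$\Omega$. If $\Omega\subseteq\Qt(\Omega)$, it gives
$p^\Omega_{\widehat\Pi}\ge\tilde p_0\ge1-\epsilon$ on $\Omega$.
\end{proof}

\begin{remark}[Adaptive data collection]
Corollary~\ref{cor:cert} gives the conclusion of \cite[Cor.~1]{source} for
this recursion. It allows the certification data to be gathered by the current
learner under the current shield, a case that the independence argument of
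\cite[Rem.~2]{source} does not cover. The guarantee concerns one shield
update. Over several updates, the failure probabilities add.
\end{remark}

\section{Conclusion and Future Directions}

The conservative inclusion of \cite{source} follows by iterating the
confidence bound along the greedy policy. No exact value function is needed,
and the policy that witnesses safety is available to the user. The remaining
restrictions are statistical. In particular, Assumption~\ref{as:order} still
spends a separate block of data on each stage. Since the proof of
Theorem~\ref{th:main} does not depend on how the events $\mathcal{E}_j$ are
secured, any confidence bound that tolerates reuse of the data could be
inserted without changing it.

\begin{thebibliography}{99}
\bibitem{source} K.~Hashimoto, S.~Kimura, K.~Serizawa, J.~Ikemoto, Y.~Gao, and
K.~Cai, ``Data-driven synthesis of probabilistic controlled invariant sets for
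linear MDPs,'' arXiv:2604.02727, 2026.

\bibitem{gao} Y.~Gao, K.~H. Johansson, and L.~Xie, ``Computing probabilistic
controlled invariant sets,'' \emph{IEEE Trans. Autom. Control}, vol.~66,
no.~7, pp.~3138--3151, 2021.

\bibitem{linear} C.~Jin, Z.~Yang, Z.~Wang, and M.~I. Jordan, ``Provably
efficient reinforcement learning with linear function approximation,'' in
\emph{Proc. COLT}, 2020.

\bibitem{abate} A.~Abate, M.~Prandini, J.~Lygeros, and S.~Sastry,
``Probabilistic reachability and safety for controlled discrete time
stochastic hybrid systems,'' \emph{Automatica}, vol.~44, no.~11,
pp.~2724--2734, 2008.

\bibitem{pevi} Y.~Jin, Z.~Yang, and Z.~Wang, ``Is pessimism provably efficient
for offline RL?'' in \emph{Proc. ICML}, 2021, pp.~5084--5096.

\bibitem{shi} L.~Shi, G.~Li, Y.~Wei, Y.~Chen, and Y.~Chi, ``Pessimistic
Q-learning for offline reinforcement learning: Towards optimal sample
complexity,'' in \emph{Proc. ICML}, 2022.

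\bibitem{kushner} H.~J. Kushner, \emph{Stochastic Stability and Control}.
New York: Academic Press, 1967.

\bibitem{laurenti} L.~Laurenti and M.~Lahijanian, ``A unifying perspective for
safety of stochastic systems: From barrier functions to finite abstractions,''
arXiv:2310.01802, 2023.

\bibitem{chen} Y.~Chen, S.~Li, and X.~Yin, ``On the construction of barrier
certificates: A dynamic programming perspective,'' arXiv:2507.17222, 2025.

\bibitem{mazouz} R.~Mazouz, L.~Laurenti, and M.~Lahijanian, ``Stochastic
barrier certificates in the presence of dynamic obstacles,''
arXiv:2604.20208, 2026.

\bibitem{lu} C.~Lu and H.~Yi, ``Learning chance-constrained MDPs with Bellman
distributional certificates,'' arXiv:2609.30856, 2026.

\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved
algorithms for linear stochastic bandits,'' in \emph{Proc. NeurIPS}, 2011.

\bibitem{flynn} H.~Flynn, D.~Reeb, M.~Kandemir, and J.~Peters, ``Improved
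algorithms for stochastic linear bandits using tail bounds for martingale
mixtures,'' in \emph{Proc. NeurIPS}, 2023.

\bibitem{kirschner} J.~Kirschner, A.~Krause, M.~Meziu, and M.~Mutn\'y,
``Confidence estimation via sequential likelihood mixing,''
arXiv:2502.14689, 2025.

\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of
bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58,
no.~301, pp.~13--30, 1963.
\end{thebibliography}

\appendix[Proof of Lemma~\ref{lem:radius}]

We follow the mixing argument of \cite{flynn,kirschner}. It uses Hoeffding's
lemma \cite{hoeffding}: a centered random variable $\xi$ with values in an
interval of length one satisfies $\EE e^{\lambda\xi}\le e^{\lambda^2/8}$ for
all real $\lambda$.

\begin{proof}
Fix $j$ and drop it from the notation. Let $p$ be $\tilde p_{j+1}$ or
$\bar p_{j+1}$. This function takes values in $[0,1]$ and is determined by
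$\F_0$. Put $\theta^*_i=\int p\,d\nu_i$. By Assumption~\ref{as:linear},
$\PP p=\phi^\top\theta^*$ and $\|\theta^*\|^2\le d$. Completing the square in
the ridge loss gives
\begin{align}
L(\theta)&:=\|\theta\|^2+\sum_t\bigl(p(z'_t)-\varphi_t^\top\theta\bigr)^2
\notag\\
&\phantom{:}=L(\hat\theta)+\|\theta-\hat\theta\|_V^2.\label{eq:square}
\end{align}

Fix $\theta\in\mathbb{R}^d$, and write
$\xi_t=p(z'_t)-\varphi_t^\top\theta^*$ and
$a_t=\varphi_t^\top(\theta-\theta^*)$. Then
\[
L(\theta^*)-L(\theta)=\|\theta^*\|^2-\|\theta\|^2
+\sum_t(2a_t\xi_t-a_t^2).
\]
Given $\F_t$, the number $a_t$ is fixed, and $\xi_t$ is centered and lies in
an interval of length one. Hoeffding's lemma with $\lambda=4a_t$ gives
$\EE[e^{4a_t\xi_t-2a_t^2}\mid\F_t]\le1$. Conditioning successively on
$\F_{T-1},\dots,\F_0$, we obtain
\[
\EE\bigl[e^{2L(\theta^*)-2L(\theta)}\bigm|\F_0\bigr]
\le e^{2d-2\|\theta\|^2}.
\]
By \eqref{eq:square}, the exponent on the left is
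$2\|\theta^*-\hat\theta\|_V^2-2\|\theta-\hat\theta\|_V^2$. Integrate both
sides over $\theta\in\mathbb{R}^d$, using Tonelli's theorem and
$\int e^{-2\|w\|_V^2}dw=(\pi/2)^{d/2}(\det V)^{-1/2}$. The result is
\[
\EE\bigl[(\det V)^{-1/2}\,e^{2\|\theta^*-\hat\theta\|_V^2}\bigm|\F_0\bigr]
\le e^{2d}.
\]
By Markov's inequality and \eqref{eq:beta}, we have
$\|\theta^*-\hat\theta\|_V\le\beta$ with conditional probability at least
$1-\delta$. On this event, the Cauchy--Schwarz inequality gives, for all
$(x,u)$,
\[
\hat\theta^\top\phi(x,u)-\PP p(x,u)
=(\hat\theta-\theta^*)^\top\phi(x,u)\le\beta\sigma(x,u),
\]
so $\mathcal{E}$ occurs. Since $p$ is determined by $\F_0$, the tower property
also gives $\Pr(\mathcal{E}\mid p)\ge1-\delta$.
\end{proof}

\end{document}
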